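# A Bounded Number of Tilts Suffices for Every Collapse of a Cone with $n$ Rays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cone Collapse finds the cone generated by nonnegative data by shrinking a larger cone, tilting its rays and adding new ones when needed. We study this process when the number of rays, which is the inner dimension of the factorization, is held at $n$. We prove that, in any ambient dimension, the outcome of every continuous collapse can be reached exactly by at most $N(n)$ moves, each tilting one ray toward another. The bound depends only on $n$, even if the cone becomes flat or some rays become redundant. In matrix terms, every limit of products of $n\times n$ elementary stochastic matrices is a product of at most $N(n)$ of them. This answers Johansen's bang-bang problem for every number of states, with a bound independent of the determinant. It also shows that embeddability in a time-inhomogeneous Markov chain is decidable for algebraic input. The function $N$ is computable, but we give no explicit estimate for it.

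## 1 Introduction

A nonnegative matrix factorization (NMF) of inner dimension $n$ places a cone with $n$ rays between the data and the nonnegative orthant. Nguyen and Pimentel-Alarcón [1] search for such a cone from the outside. Their algorithm starts at the orthant, tilts rays toward the mean, adds data points that fall outside, and prunes redundant rays. Their termination argument relies on the freedom to add rays.

When the number of rays is fixed, finiteness becomes a real question. The rays might have to move simultaneously along curves, or spiral around the data indefinitely. Can every cone that is reachable by shrinking also be reached in finitely many simple moves? Is there a bound that holds for all data?

Probabilists have studied the same question in another form. A shrinking simplex is a time-inhomogeneous Markov chain [2], and tilting one vertex toward another is multiplication by an elementary stochastic matrix. The question whether finitely many such factors suffice is Johansen's *bang-bang problem* of 1973 [3]. We answer both questions affirmatively.

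**Our approach.** We regard a collapse as a program with $n$ registers that never subtracts. We show that a long program, unless it can be shortened directly, contains a window whose outcome can be perturbed in every direction. It therefore cannot end on the boundary of the reachable set. To find the window, we group the registers into weakly coupled classes and use induction on $n$. Spare registers then reproduce the directions in which the cone has almost flattened. This last step makes the bound independent of the determinant.

**Contributions.**

- We prove a **uniform bang-bang theorem**: $N(n)$ factors suffice for all limits of products of elementary stochastic matrices, including singular ones (Theorem 4.8).
- We deduce the same bound for **every continuous collapse of $n$ rays in any dimension** (Theorem 5.1).
- We obtain **semialgebraicity and decidability** for the inhomogeneous embedding problem, with or without hidden states (Corollary 5.2).

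**Organization.** Section 2 reviews earlier work, and Section 3 sets up the tools. Section 4 states the lemmas and proves the main theorem. Section 5 draws consequences, and Section 6 concludes. The lemmas are proved in the Appendix.

## 2 Related work

**The bang-bang problem.** A nonsingular stochastic matrix is embeddable in a time-inhomogeneous Markov chain exactly when it is a limit of products of elementary stochastic matrices [3, Theorem 1.9]. For $n=3$, Johansen and Ramsey [4] obtained finite products whose length grows with $\log(1/\det)$. Frydman [5] showed that six factors do not always suffice, and Robert [6] proved in 2026 that seven do. See [7] for a survey. We know of no published proof, for any $n\ge4$, that every embeddable matrix is a finite product.

**Shrinking polytopes and hidden states.** Kulp, Ochanine, Richard, Robert and Whitman [8] proved that, for $n\ge4$, fewer than $5n$ moves suffice for decreasing paths of $n$-gons in the plane. Theorem 5.1 answers their bang-bang question in all dimensions. Owen, Kolchinsky and Wolpert [9] study limits of embeddable matrices with additional hidden states. Their constructions are singular, so no bound involving the determinant applies to them.

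**Borrowed tools.** We use Birkhoff's cross-ratio [10] and the Ramsey reduction to idempotent products familiar from semigroup theory [11]. The rescheduling in Lemma 4.2 resembles the typical sequences of Bodlaender and Kloks [12]. Lemma 4.3 combines a variation of Goh type [13] with proximal normals [14].

## 3 Method

### 3.1 Tilts and programs

Normalize the rays to lie in a common affine hyperplane, and write them as the columns of a matrix $U$. Let $E_{ij}$ denote a matrix unit. Right multiplication by the **tilt**
$$I+\theta(E_{ij}-E_{jj}),\qquad i\ne j,\quad 0\le\theta\le1,$$
replaces $u_j$ by $(1-\theta)u_j+\theta u_i$. Let $\mathcal S_n$ be the set of finite products of tilts. These are the transposes of the row-stochastic products in [3].

A **program of width $n$** is a finite product of nonnegative diagonal $n\times n$ matrices and *additions* $I+aE_{ij}$, where $a\ge0$ and $i\ne j$. It acts on $n$ registers, and its *length* is its number of additions. If some registers are designated as inputs and some as outputs, it computes the corresponding submatrix. It *passes through $r$ registers* if it is a program with $r$ outputs followed by one with $r$ inputs. The width is $n$ unless stated otherwise.

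**Discussion:**

- Normalizing columns after each step turns a program of length $\ell$ into $\ell$ tilts followed by a nonnegative diagonal matrix. Transposes of programs are programs.
- A program is a weighted acyclic graph. Its vertices, called *wires*, are pairs (register, time), and its entries are sums of path weights. Rescaling edges by nonnegative numbers gives another program.
- A cleared register can serve as a buffer for permuting the others. We may therefore relabel registers at bounded cost, except in an invertible $n\times n$ program. In that case nothing is cleared, no register passes between subprograms, and our constructions preserve labels.

### 3.2 Measuring contraction

For a positive matrix $P$, define
$$\chi(P)=\min_{x,x',y,y'}\frac{P_{xy}P_{x'y'}}{P_{xy'}P_{x'y}},\qquad 
\tau_i(P)=\max_{|X|=|Y|=i}\frac{|\det P_{XY}|}{\operatorname{perm}P_{XY}},$$
with $\tau_i=0$ if there are no such submatrices. Both are at most $1$ and are invariant under transposition and positive diagonal scaling. They satisfy
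$$\chi(PQ)\ge\max\{\chi(P),\chi(Q)\},\qquad \tau_i(PQ)\le\tau_i(P)\tau_i(Q),\qquad \tau_2=\frac{1-\chi}{1+\chi}.$$
The middle inequality follows from Cauchy–Binet. For row-stochastic $P$, we also have $P_{xy}\ge\chi(P)P_{x'y}$.

Given a sequence of *blocks* $M_1,M_2,\dots$, the **window** $(a,b]$ has product $P(a,b)=M_{a+1}\cdots M_b$. We identify a window with its product.

We work over real closed fields and use Tarski's transfer principle [15]. A **shift limit** of a sequence is the sequence $a\mapsto(M_{b_j+a})_j$ over an ultrapower, for some offsets $b_j$. We also use that a convex subring $\mathcal O$ of a real closed field, with maximal ideal $\mathfrak m$, contains a copy of its real closed residue field $\mathcal O/\mathfrak m$.

## 4 Theoretical justification

Call a positive matrix of rank $\rho$ **free** if all sufficiently close matrices of rank $\rho$ have programs of uniformly bounded length that pass through $\rho$ registers. For a given length bound, this is a first-order property. A free window in a shift limit therefore yields one in the original sequence.

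We prove two statements by simultaneous induction on $n$.

- $\mathbf A(n)$: Every program of width $n$ can be replaced by one whose length is bounded in terms of $n$.
- $\mathbf B(n)$: Over any real closed field, every infinite sequence of positive $k\times k$ blocks with width-$n$ programs of bounded length has a free window.

Both are trivial for $n=1$. **Throughout the lemmas, we assume both for all smaller widths.**

A *$\kappa$-weight*, for $\kappa\ge2$, is a positive $r\times r$ matrix $w$ with $r\le n$, unit diagonal and $w^2\le\kappa w$. Matrix inequalities and absolute values are entrywise, and $J$ denotes an all-ones matrix.

**Lemma 4.1 (two basic factorizations).** There are real constants $C,\varepsilon_0>0$, depending only on $n$, with the following properties.

(a) Let $w$ be an $r\times r$ $\kappa$-weight and $0<t\le\kappa^{-C}$. If $|Y|\le\kappa tw$ and $Y_{xy}\ge tw_{xy}/\kappa$ for $x\ne y$, then $I+Y$ has a program of width $r$ and bounded length.

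(b) Suppose a matrix has at most $n$ rows and columns, entries within $\varepsilon_0$ of $1$, and nonnegative determinant if it is $n\times n$. Then it has a program of bounded length that passes through as many registers as its rank.

**Lemma 4.2 (split programs are short).** Suppose the wires of a program form two sets, both nonempty at every time, joined by at most $q$ edges. Then the program can be replaced by one whose length is bounded in terms of $n$ and $q$.

**Lemma 4.3 (finite programs on the boundary).** Let $\mathcal R$ be the closure in $GL_n(\mathbb R)$ of the matrices of invertible programs.

(a) If the pairs $i\to j$ used in the additions of an invertible program do not form a strongly connected digraph on all $n$ registers, the program can be replaced by one of bounded length.

(b) Matrices that have programs are dense in $\partial\mathcal R$.

**Lemma 4.4 (restoring the flattened directions).** There is $C=C(n)$ such that the following holds. Let $P$ be a positive $k\times k$ matrix, with $\det P\ge0$ if $k=n$. Let $A$ ($k\times r$) and $B$ ($r\times k$) have programs of total length at most $T\ge1$. Let $w$ be a $\kappa$-weight and $0<g\le\kappa^{-C}$. Then $P$ is free provided that:

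1. some $r$ rows of $A$ and some $r$ columns of $B$ form invertible matrices $A_0,B_0$ with $|A_0^{\pm1}|,|B_0^{\pm1}|\le\kappa w$;
2. $|P-A(I+gw)B|\le g\kappa^{-C}AwB$;
3. $\tau_{r+1}(P)\le\zeta^{CT}$, where $0<\zeta\le\min\{g,1/T\}$ and $\zeta J\le w\le\zeta^{-1}J$.

For the next lemma, fix a convex subring $\mathcal O$. Write $x\lesssim y$, or $x=O(y)$, if $|x|\le Cy$ for some $C\in\mathcal O$, and write $x\asymp y$ if $x\lesssim y\lesssim x$. Suppose every window satisfies $P(a,b)\asymp w$ for one nonnegative matrix $w$ over $\mathcal O$. Then $w^2\asymp w$. The registers with $w_{xx}\asymp1$ fall into **classes**, where $x$ and $y$ share a class if $w_{xy}\asymp w_{yx}\asymp1$. Write $X\equiv X'$ if $X_{xy}-X'_{xy}\in\mathfrak m w_{xy}$ for all $x,y$.

**Lemma 4.5 (separating the classes).** Suppose, in this setting, that the blocks have programs and that there are at least two classes. Then there are a window $(a,b]$ with $a\ge1$, as long as desired, and programs $A$ ($k\times r$) and $B$ ($r\times k$) with the following properties. Each of the $r\ge2$ intermediate indices is assigned to a class and inherits its weights. With these weights, $A,B=O(w)$ and:

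1. $AB\equiv P(a,b)$;
2. for some unit $g_0>0$ and all $r\times r$ matrices $|Y|\le g_0w$, the matrix $(I+Y)B$ is congruent to a program of length bounded independently of $Y$;
3. $M_aA$ has $r$ rows, and $BM_{b+1}$ has $r$ columns, in the corresponding classes, that form matrices with inverses $O(w)$.

The last two lemmas concern an infinite sequence of positive row-stochastic blocks that have programs.

**Lemma 4.6 (stable scale).** Let $\varepsilon>0$ be infinitesimal. If $\chi\le\varepsilon$ for all windows and $\chi\ge\varepsilon^2$ for arbitrarily late windows, then some window is free.

**Lemma 4.7 (drifting scale).** Suppose that, for every window $W$, $\chi(W)$ is infinitesimal and arbitrarily late windows have $\chi\ge\chi(W)^{1/2}$. Fix a window $W_0$ and positive integers $p,q,q'$ with $q\ge10$. Then there are $r\ge2$ and an infinite $\Theta>0$ such that $g=\Theta^{-q}$ satisfies $g^{q'}\ge\chi(W_0)$ and:

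1. some window of length $p$ has $\tau_r^p>\chi$;
2. some window, after column scaling, has a product $P$ with
$$|P-A(I+gJ)B|\le g^{3/2}AJB,$$
where $A$ is a row-stochastic $k\times r$ program and $B$ is an $r\times k$ program with entries in $[1/(2\Theta),2]$.

Lemma 4.5 supplies freedom in the directions that survive a long collapse, and Lemma 4.4 restores the other directions exactly. Lemmas 4.6 and 4.7 handle the two possible behaviors of the coupling between classes. Lemma 4.3 then turns freedom into a bound on length.

**Theorem 4.8.** For every $n$ there is $N(n)$ such that every matrix in the closure of $\mathcal S_n$ is a product of at most $N(n)$ tilts. In particular, $\mathcal S_n$ is compact.

*Proof.* We first prove $\mathbf B(n)$ and then deduce $\mathbf A(n)$. Let the blocks have programs of length at most $K\ge1$.

**Fast and slow indices.** Call $i\in\{2,\dots,k+1\}$ *fast* if, for some $p$, every window of length $p$ has $\tau_i^p\le\chi$. This inequality persists when $p$ increases. Call $i$ *slow* if every window has $\tau_i^p>\chi$ for every $p$. Both properties pass to shift limits.

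If $i$ is not fast, choose a violating window of each length $p$ and take a shift limit centered in these windows. By Section 3.2, $i$ is slow in the limit. We may thus assume that each index is fast or slow, with a common $p$ for the fast ones.

If $2$ is fast, then $\tau_2$ is bounded by a real constant below $1$ on windows of length $p$. Long windows are then close to $J$ after scaling, so they are free by Lemma 4.1(b). Assume instead that $2$ is slow. Then every $\chi(W)$ is infinitesimal.

**Choosing an origin and a direction.** For each large $T$, let $m_T$ be a median of $\chi$ over the length-$p$ windows in $(0,T]$. Call $b$ an *$\ell$-record at radius $R$* if it is the leftmost maximizer of $\chi(P(\cdot,\cdot+\ell))$ within distance $R$. Such records are more than $R$ apart.

Consider the positions $b$ for which $b+j$ is an $\ell$-record at radius $2^{|j|+\ell+5}$, for some $(j,\ell)$ in a fixed finite set. They form a fraction at most $3/32+o(1)$ of all positions. Let the finite set grow slowly with $T$ to include all pairs. We can choose $b_T$ outside these positions, increasingly far from both ends, with $\chi(P(b_T,b_T+p))\ge m_T$.

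Take the two-sided shift limit at $b_T$, and let $W_0=(0,p]$. For no length does $\chi$ have a leftmost global maximizer. It follows that, in at least one direction,
$$\text{for every window }W,\text{ arbitrarily distant windows have }\chi\ge\chi(W).\tag{1}$$
Indeed, suppose one window violated (1) forward and another backward. The one with larger $\chi$ would be matched by only finitely many of its translates, giving a leftmost maximizer.

By transposing, assume (1) holds forward. We may also assume that the limit blocks are row-stochastic, by rescaling each finite stretch before taking the limit.

**The stable case.** Suppose that for some $W$ no window has $\chi\ge\chi(W)^{1/2}$. By (1), Lemma 4.6 applies with $\varepsilon=\chi(W)^{1/2}$.

**The drifting case.** Otherwise Lemma 4.7 applies, again by (1). Choose $q$ large in terms of $n$, and $q'\ge6CKp^2$ with $C$ from Lemma 4.4.

By conclusion 1, $r$ is not fast, so it is slow. The window in conclusion 2 has $\chi\ge\Theta^{-O(1)}$ and $\tau_{r+1}\le g\Theta^{O(1)}<\chi$. Hence $r+1$ is not slow, so it is fast.

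Transfer conclusion 2 back to a stretch $(0,T]$ with $T$ large. There $g^{q'}\ge m_T$, and $\Theta$ is still infinite because $\chi$ is infinitesimal. Absorb the earlier blocks of the stretch into $A$ and the later ones into $B$. Rescale so that the new rows of $A$ and columns of $B$ are convex combinations of the old ones. Conclusion 2 now holds for a diagonal scaling $P$ of $P(0,T)$, and $A,B$ have total length at most $2KT$.

Since $r$ is slow, $\tau_r(P)>\chi(P)\ge\Theta^{-O(1)}$. Some $r\times r$ minor of $P$ therefore has absolute value at least $\Theta^{-O(1)}$, and so does the corresponding product $\det A_0\det B_0$. This gives condition 1 of Lemma 4.4 with $w=J$ and $\kappa=\Theta^{O(1)}$. Condition 2 holds because $q$ is large.

The stretch contains at least $T/(3p)$ disjoint windows of length $p$ with $\chi\le m_T$. Since $r+1$ is fast,
$$\tau_{r+1}(P)\le m_T^{T/(3p^2)}\le g^{2CKT}.$$
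This is condition 3 with $\zeta=g$. Thus $P(0,T)$ is free, which proves $\mathbf B(n)$.

**Bounding the length.** Suppose that the shortest programs of points in $\partial\mathcal R$ that have programs were unbounded in length. By Lemma 4.3(a), there is $K_0$ such that any $K_0$ consecutive additions in such a program form a strongly connected digraph. Any $(n-1)K_0$ consecutive additions then have a positive product.

An ultraproduct of these programs gives an infinite sequence as in $\mathbf B(n)$. Hence one of them contains a free invertible window. Its matrix is then interior to $\mathcal R$, a contradiction.

Products of boundedly many tilts form a compact set. By Lemma 4.3(b), the length bound therefore extends to all of $\partial\mathcal R$.

For $P\in\mathcal R$, take the largest $a\ge0$ with $P(I-aE_{12})\in\mathcal R$. It exists because matrices in $\mathcal R$ are nonnegative, and it yields a boundary point. So one further addition gives $P$. Finally, singular tilts are limits of invertible ones. Compactness gives $\mathbf A(n)$ and the theorem. ∎

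## 5 Consequences

**Theorem 5.1.** Let $U(t)=[u_1(t),\dots,u_n(t)]$, $t\in[0,1]$, be a continuous path of $n$ points in $\mathbb R^d$ whose convex hulls decrease under inclusion. Then $U(1)$ is obtained from $U(0)$ by at most $N(n)$ tilts.

*Proof.* Write $s\to t$ if $U(t)\in U(s)\mathcal S_n$. This relation is transitive, and it is closed by Theorem 4.8. Let $\Sigma$ be the closed set of times having no neighborhood in which $s\to t$ for all $s\le t$. The relation holds across every interval whose interior avoids $\Sigma$. It suffices to show that $\Sigma$ is empty.

Otherwise, choose $t_*\in\Sigma$ whose hull has the largest number $q$ of vertices. At nearby times $t\in\Sigma$, the hull has exactly $q$ vertices $v_i(t)$, close to those at $t_*$. Choose linear functionals with $\varphi_i(v_j(t))-\varphi_i(v_i(t))\ge1$ for $j\ne i$ at these times. The function $F(t)=\sum_i\min_j\varphi_i(u_j(t))$ is continuous and nondecreasing.

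For nearby $s<t$ in $\Sigma$, write $v_i(t)=\sum_jZ_{ji}v_j(s)$ with $Z$ column-stochastic. Then $\sum_i(1-Z_{ii})\le F(t)-F(s)$, so $Z$ is within $O((F(t)-F(s))^2)$ of a product of tilts. The same bound holds for the distance from $U(t)$ to $U(s)\mathcal S_n$. Indeed, if $q=n$ the labels agree by continuity, and if $q<n$ a spare register lets us relabel and place the redundant points.

Partition $[s,t]$ at points of $\Sigma$ so that each piece either is a gap of $\Sigma$ or increases $F$ by at most $\delta$. Gaps cause no error, and stochastic matrices do not amplify errors. The total error is $O(\delta)$, so $s\to t$. The relation thus holds throughout a neighborhood of $t_*$, a contradiction. ∎

**Corollary 5.2.** A valid $N(n)$ is computable. The embeddable $n\times n$ stochastic matrices form a semialgebraic set, as do those that are limit-embeddable with a given number of hidden states. Membership is decidable for algebraic input.

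*Proof.* The sentence "every product of $N+1$ tilts is a product of $N$ tilts" is decidable by Tarski's theorem. Search for an $N$ that satisfies it. Up to transposition, the embeddable matrices are the nonsingular members of $\mathcal S_n$ [3]. Those that are limit-embeddable with $h$ hidden states are the stochastic $n\times n$ principal submatrices of members of $\mathcal S_{n+h}$. Quantifier elimination applies to both sets. ∎

## 6 Conclusion

Whatever continuous shrinking can achieve with $n$ rays, a bounded number of single-ray tilts achieves exactly. The proof uses compactness repeatedly, so it gives neither a growth rate for $N(n)$ nor an efficient way to find the tilts. Both questions remain open here, as does the best value of $N(4)$.

## References

1. M. Nguyen and D. Pimentel-Alarcón. Nonnegative matrix factorization through cone collapse. arXiv:2512.07879.
2. G. S. Goodman. An intrinsic time for non-stationary finite Markov chains. *Z. Wahrsch. Verw. Gebiete* 16, 1970.
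3. S. Johansen. The bang-bang problem for stochastic matrices. *Z. Wahrsch. Verw. Gebiete* 26, 1973.
4. S. Johansen and F. L. Ramsey. A bang-bang representation for $3\times3$ embeddable stochastic matrices. *Z. Wahrsch. Verw. Gebiete* 47, 1979.
5. H. Frydman. On a number of Poisson matrices in bang-bang representations for $3\times3$ embeddable matrices. *J. Multivariate Anal.* 13, 1983.
6. L. Robert. Bang–bang representation of $3\times3$ embeddable stochastic matrices. arXiv:2608.08242.
7. M. Baake and J. Sumner. Embedding of Markov matrices for $d\le4$. arXiv:2311.02596.
8. I. Kulp, C. Ochanine, L. Richard, L. Robert and S. Whitman. Decreasing paths of polygons. arXiv:2402.12643.
9. J. A. Owen, A. Kolchinsky and D. H. Wolpert. Number of hidden states needed to physically implement a given conditional distribution. arXiv:1709.00765.
10. G. Birkhoff. Extensions of Jentzsch's theorem. *Trans. Amer. Math. Soc.* 85, 1957.
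11. I. Simon. Factorization forests of finite height. *Theoret. Comput. Sci.* 72, 1990.
12. H. L. Bodlaender and T. Kloks. Efficient and constructive algorithms for the pathwidth and treewidth of graphs. *J. Algorithms* 21, 1996.
13. A. Agrachev and Yu. Sachkov. *Control Theory from the Geometric Viewpoint*. Springer, 2004.
14. F. Clarke, Yu. Ledyaev, R. Stern and P. Wolenski. *Nonsmooth Analysis and Control Theory*. Springer, 1998.
15. J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

## A Proof for Lemma 4.1

By transfer, it suffices to work over $\mathbb R$.

**(a)** Use the norm $\|Z\|=\max|Z_{xy}|/w_{xy}$. The nonlinear part of $Z\mapsto\prod_{x,y}(I+Z_{xy}E_{xy})$ has Lipschitz constant $O(\kappa R)$ on the ball of radius $R\le1/\kappa$. By contraction, the product equals $I+Y$ for some $Z=Y+O(\kappa^3t^2w)$. This $Z$ has positive off-diagonal entries and diagonal entries greater than $-1$.

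**(b)** First take an $n\times n$ matrix with positive determinant. After normalizing columns, view it as an affine self-map of the simplex. Use coordinates in which the vertices are $0$ and the unit vectors, and let $o$ be the barycenter. The following maps have bounded programs:

- diagonal maps with entries in $(0,1]$, by tilting toward $0$;
- positive homotheties into the simplex, by composing homotheties toward vertices;
- $y\mapsto o+cK(y-o)$ for a fixed small $c>0$ and every rotation $K$, by splitting $K$ into small rotations, shrinking slightly at each, and applying (a).

If $\varepsilon_0$ is small, the singular value decomposition writes our linear part as $(4n)^{-1}c^2K_1DK_2$, with rotations $K_i$ and diagonal entries $D_{ii}\in(0,1]$. A final homothety of ratio $(4n)^{-1}$ supplies the translation. Its image contains a point near $o$, so it lies inside the simplex.

Singular matrices follow by compactness, and smaller matrices by duplicating rows and columns.

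For rank $\rho<n$, scale the first row and column to ones. The matrix becomes $J+UV$, where $U,V$ are small and $U$ has $\rho-1$ columns. Choose a $(\rho-1)\times\rho$ matrix $R$ with $R\mathbf1=0$ and $RR^\top=I$. Then
$$J+UV=(J+UR)(J/\rho+R^\top V).$$
After decreasing $\varepsilon_0$, both factors have bounded programs. ∎

## B Proof for Lemma 4.2

Cutting at the crossing edges reduces the claim to $q=0$. Let $\mu$ be the minimum size of the first part. Consider the interval between the first and last times at which this size is attained, and reschedule it in three stages:

1. Hold the first part, and run the second until it is smallest.
2. Hold the second part, and run the first through the whole interval.
3. Hold the first part, and finish the second.

Each stage fits in the available registers and is a program of width less than $n$. It can therefore be replaced by one of bounded length. Before and after the interval, the first part has more than $\mu$ wires. Downward induction on $\mu$ finishes the proof. ∎

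## C Proof for Lemma 4.3

**(a)** Some nonempty proper set of registers has no entering edge. The product is affine in the weights of the edges leaving this set. Carathéodory's theorem removes all but $n^2$ of them, and Lemma 4.2 applies.

**(b)** Nearest points to exterior points are dense in $\partial\mathcal R$. For such a point $P_*$, there are $L\ne0$ and $c>0$ with
$$\operatorname{tr}L(X-P_*)\ge-c\|X-P_*\|^2\qquad(X\in\mathcal R).\tag{2}$$
By Johansen's theorem, after moving diagonal factors to the right, $P_*=P(0,1)D$. Here $D$ is positive diagonal, $P(s,s)=I$ and $\partial_tP(s,t)=P(s,t)V(t)$, with $V\ge0$ bounded, measurable and zero on the diagonal. Every such trajectory lies in $\mathcal R$.

We claim that each time has left and right neighborhoods on which the active entries of $V$ do not form a strongly connected digraph. By (a) and compactness, this gives a program for $P_*$. By transposition, it suffices to treat a left neighborhood of a time $t_*$. Suppose the claim fails there.

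Put $\Lambda(t)=P(t,1)DLP(0,t)$, so that $\Lambda(s)P(s,t)=P(s,t)\Lambda(t)$. First variations in (2) show that $\Lambda\ge0$, that its diagonal vanishes, and that $V_{ij}\Lambda_{ji}=0$ almost everywhere. Write $\Lambda_*=\Lambda(t_*)\ne0$ and $\Delta=\Lambda-\Lambda_*$.

**The multiplier is nearly constant.** Let $s\uparrow t_*$, and put $m_{ij}=\int_s^{t_*}V_{ij}$. Let $w_{xy}>0$ be the largest product of these masses along a path from $x$ to $y$, with $w_{xx}=1$. Set
$$M=P(s,t_*)^n,\qquad \|X\|_w=\sum_{x,y}|X_{yx}|w_{xy},\qquad \sigma=\max\{w_{xy}:(\Lambda_*)_{yx}>0\}.$$
The entries of $M$ are comparable to those of $w$, and multiplication by matrices of size $O(w)$ is bounded in this norm.

Entries of $\Delta$ on the support of $\Lambda_*$ contribute $o(\sigma)$, and the others are nonnegative. Hence
$$\|\Delta(t)\|_w\le C|\operatorname{tr}\Delta(t)M|+o(\sigma)\qquad(s\le t\le t_*).$$
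The intertwining identity gives $\operatorname{tr}\Delta(s)M=0$, so $\|\Delta(s)\|_w=o(\sigma)$. It also gives $[\Lambda_*,P(s,t_*)]=-\Delta(s)P(s,t_*)$, so $\|[\Lambda_*,M]\|_w=o(\sigma)$. Therefore
$$\Big|\frac d{dt}\operatorname{tr}\Delta M\Big|=|\operatorname{tr}V[M,\Lambda]|\le C\sum_{i,j}\frac{V_{ij}}{w_{ij}}\big(\|\Delta\|_w+o(\sigma)\big).$$
The sum $\sum V_{ij}/w_{ij}$ has integral at most $n^2$. Gronwall's inequality yields $\|\Delta(t)\|_w=o(\sigma)$ uniformly.

Choose $(x,j)$ attaining $\sigma$. Let $i\to j$ end an optimal path, and put $m=m_{ij}$. We have $x\ne i$ because $(\Lambda_*)_{ji}=0$. Since $w_{xi}=\sigma/m>\sigma$, we have $(\Lambda_*)_{ix}=0$. Thus $\Lambda_{ix}(t)=o(m)$, while $\Lambda_{jx}(t)$ is bounded below.

**A forbidden variation.** Divide $[s,t_*]$ into $q=n^2+1$ intervals of equal $V_{ij}$-mass. Multiply $V_{ij}$ on the $a$-th interval by $1+\theta_a$. By linear dependence, choose $\max|\theta_a|=1$ so that the first-order change of the endpoint vanishes. Higher terms contain a factor $P_{ji}=o(1)$, so the endpoint changes by $o(m^2)$.

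After possibly negating $\theta$, the accumulated change of mass at some time $t$ is $\delta\ge m/(2q)$. There $P(s,t)$ has become $P(s,t)(I+\delta E_{ij}+o(m))$. Inserting $I+\alpha E_{xi}$ at that time changes the left side of (2) by
$$\alpha\big(\Lambda_{ix}(t)-\delta\Lambda_{jx}(t)+o(m)\big)\le-c'\alpha m.$$
Take $\alpha=\gamma m$. Then (2) gives $c'\gamma m^2\le O(\gamma^2m^2)+o(m^2)$, which fails for a small fixed $\gamma>0$. ∎

## D Proof for Lemma 4.4

Here $O(\cdot)$ on matrices hides powers of $\kappa$ independent of $C$. Put $\eta=g\kappa^{-C}\ge\zeta^2$. From $I=A_0A_0^{-1}$ we get $A_0w\ge w/\kappa^2$, and likewise $wB_0\ge w/\kappa^2$. Scale the other rows of $A$ and the other columns of $B$ to have maximum $1$, and scale $P$ accordingly. All entries of $Aw$ and $wB$ now lie between $\zeta^{O(1)}$ and $\zeta^{-O(1)}$.

**Making the programs invertible.** Write $A$ using tilts, and cap each parameter at $1-\xi$, where $\xi$ is a sufficiently large fixed power of $\zeta$. Keep all $n$ output registers. This gives a $k\times n$ program $\widehat A$ with a right inverse $\widehat A^+$ of norm $\zeta^{-O(T)}$. By transposition, obtain an $n\times k$ program $\widehat B$ with a similar left inverse $\widehat B^+$.

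Let $b$ and $c$ have all entries equal to $\xi$. Replace $A$ by $\widehat A\binom Ib$ and $B$ by $(I\ \ c)\widehat B$. The changes are at most $\eta Aw$ and $\eta wB$, so conditions 1 and 2 persist up to powers of $\kappa$.

**Matching a rank-$r$ part.** Let the subscript $0$ select the chosen rows or columns, and put
$$\Gamma_1=A_0^{-1}P_{00}B_0^{-1},\qquad A_1=P_{\cdot0}P_{00}^{-1}A_0,\qquad B_1=B_0P_{00}^{-1}P_{0\cdot}.$$
Then $\Gamma_1=I+gw+O(\eta w)$, $A_1=A+O(\eta Aw)$ and $B_1=B+O(\eta wB)$. The matrix $P_r=A_1\Gamma_1B_1$ differs from $P$ by a Schur complement. Hence $P-P_r$ has rank $\rho-r$, where $\rho=\operatorname{rank}P$, and norm at most $\zeta^{-O(1)}\tau_{r+1}(P)$.

Let $S$ be the row selector with $SA=A_0$. Let $t$ be $\eta$ times a large fixed power of $\kappa$, and set
$$Y=\big((A_1-A)A_0^{-1}+tA_1w\big)S.$$
The bracket lies between $tAw/2$ and $2tAw$. Lemma 4.1(a) handles the selected rows, and direct additions handle the others. So $I+Y$ has a bounded invertible program, and $(I+Y)A=A_1(I+twA_0)$.

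Construct $Y'$ symmetrically for $B$. Then
$$P_r=(I+Y)A\Gamma B(I+Y'),\qquad \Gamma=I+gw+O(tw).$$
For large $C$, Lemma 4.1(a) applies to $\Gamma$ with room to spare.

**Matching the remainder.** We have $P=(I+Y)\widehat AG\widehat B(I+Y')$, where
$$G=\binom Ib\Gamma\,(I\ \ c)+\widehat A^+(I+Y)^{-1}(P-P_r)(I+Y')^{-1}\widehat B^+.$$
Thus $G$ has rank $\rho$ and nonnegative determinant. By condition 3, the second term is below any prescribed fixed power of $\zeta$ when $C$ is large. Block elimination gives
$$G=\begin{pmatrix}\Gamma'&0\\0&I\end{pmatrix}\begin{pmatrix}I&0\\b'&I\end{pmatrix}\begin{pmatrix}I&0\\0&Z\end{pmatrix}\begin{pmatrix}I&c'\\0&I\end{pmatrix}.$$
Here Lemma 4.1(a) still applies to $\Gamma'$, the entries of $b',c'$ are at least $\xi/4$, and $|Z|\le\xi^3J$.

Perform all columns of $b'$ and all rows of $c'$ except the first by additions. What remains acts on $n-r+1$ registers as
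$$\begin{pmatrix}1&c'_1\\b'_1&b'_1c'_1+Z\end{pmatrix}.$$
This matrix is close to $J$ after scaling, and it has rank $\rho-r+1$ and nonnegative determinant. Lemma 4.1(b), in width $n-r+1$, completes a program for $P$ through $\rho$ registers. All estimates have slack, so the construction also works for nearby matrices of rank $\rho$. ∎

## E Proof for Lemma 4.5

Name each class by one of its registers $c$. For a wire $u$ after the first block, let $\alpha_c(u)$ be the total path weight from $c$ at time $0$ to $u$. Let $\beta_c(u)$ be the weight from $u$ to $c$ at a block boundary at least one full block later. Up to units, it does not depend on that boundary.

We have $\alpha_c\beta_c\lesssim1$. Assign $u$ to class $c$ if $\alpha_c(u)\beta_c(u)\asymp1$. Each class has a wire at every time. No wire lies in two classes $c,c'$, since that would give $w_{cc'}w_{c'c}\gtrsim1$. At block boundaries, this assignment agrees with the classes of registers.

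Suppose $u,u'$ lie in class $c$ and $z$ does not. Paths from a boundary register $x$ to a boundary register $y$ that visit $u,z,u'$ in order have total weight
$$\lesssim w_{xc}w_{cy}\,\frac{\alpha_c(z)\beta_c(z)}{\alpha_c(u)\beta_c(u)\,\alpha_c(u')\beta_c(u')}\in\mathfrak m w_{xy}.\tag{3}$$
So paths that leave a class and return are negligible.

The wires of class $c$ form a program of width less than $n$. Normalize them by $\alpha_c$ and reduce modulo $\mathfrak m$. By (3), the resulting blocks are positive. After discarding an initial segment, we may assume that:

- the class has at most $n_c<n$ wires at each time, and exactly $n_c$ infinitely often;
- its reduced windows have rank at least $r_c$, and windows of rank $r_c$ start at every boundary.

By $\mathbf A(n_c)$ and $\mathbf B(n_c)$, it has arbitrarily late free windows of rank $r_c$. Programs over the residue field lift to $\mathcal O$ with negligible error. Put $r=\sum_cr_c$.

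**Deleting the edges into a class.** Take $k^2+1$ consecutive windows, and multiply the edges entering class $c$ in the $a$-th window by $\theta_a$. By (3), the total product is affine in $\theta$ up to congruence. A linear dependence over the residue field lets us choose $\theta_a\in[0,2]$, one of them zero, without changing the congruence class.

This deletes the entering edges in one window and leaves all class programs unchanged. The windows can be arbitrarily long, so the operation can be nested.

**Passing through $r$ registers.** By nesting, obtain a long window with no edges entering any class. A path through an unassigned wire stays unassigned until the end of this window. If it crosses more than $k$ further boundaries, it repeats a register $z$ with $w_{zz}\in\mathfrak m$ and is negligible. We may therefore delete all unassigned wires before the last $k+1$ blocks.

In the remaining portion, choose for each class an interval that contains one of its free windows and has $n_c$ class wires at both ends. Choose these intervals to contain a common time. The reduced class product over its interval has a program of width $n_c$ through $r_c$ registers. Execute the first half at the start of the interval, hold those registers, and execute the second half at the end.

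The class originally occupied at least $r_c$ registers at all times, so the width stays at most $n$. At the common time, the program passes through $r$ registers. Call such a time a *bottleneck*.

Products between bottlenecks are $O(w)$, and their diagonal class blocks are invertible modulo $\mathfrak m$. Any $r\times r$ matrix with these two properties has inverse $O(w)$. Indeed, cycles through different classes have weight in $\mathfrak m$, so its determinant is a unit, and each cofactor is a sum of path weights times cycle weights.

**Freeing the rows of one class.** For each $c$, obtain a long window with no edges entering $c$. Inside it, create two bottlenecks with an otherwise untouched free window of class $c$ between them. Listing $c$ first, the product between the bottlenecks is
$$\begin{pmatrix}\Gamma_c&X\\0&\Gamma'\end{pmatrix}=\begin{pmatrix}I&0\\0&\Gamma'\end{pmatrix}\begin{pmatrix}I&X\\0&I\end{pmatrix}\begin{pmatrix}\Gamma_c&0\\0&I\end{pmatrix}.$$
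Paths across the untouched window show that $X\asymp w$ entrywise.

Execute the first factor while holding the $r_c$ registers of $c$, the second by additions, and the third while holding the other classes. The last is possible because $n_c+\sum_{c'\ne c}r_{c'}\le n$. We can now vary $X$ directly and $\Gamma_c$ through its free window. So every change of these rows bounded by a sufficiently small unit multiple of $w$ is realizable up to congruence.

**Combining the classes.** Carry out this construction in disjoint windows, one for each class. Let $A$ be the program before the first bottleneck and $B$ the program after it. Conclusion 1 holds by construction. Conclusion 3 follows from the ranks $r_c$ and the remark on inverses.

Let $\mathcal M$ be the ring of $r\times r$ matrices that are $O(w)$, and let $e_c$ project onto class $c$. To first order, the variations for $c$ change $B$ by $YB$, where $Y$ ranges over $\Phi_ce_c\mathcal M$ and $\Phi_c$ is a product between bottlenecks. Together they give $\Psi\mathcal M$, where $\Psi=\sum_c\Phi_ce_c$.

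The diagonal class blocks of $\Psi$ are invertible modulo $\mathfrak m$, so $\Psi\mathcal M=\mathcal M$. In coordinates scaled by $w$, the variations thus define a polynomial map over $\mathcal O$ with unit Jacobian. The inverse function theorem gives conclusion 2. ∎

## F Proof for Lemma 4.6

Define $\nu(x)=\sup\{q\in\mathbb Q:|x|\le\varepsilon^q\}$. Merge blocks so that every window has $\chi\ge\varepsilon^2$. Let $\pi(b)$ be the average row of $P(0,b)$. Then $|\nu(P_{xy}(a,b)/\pi_y(b))|\le2$.

By Ramsey's theorem, merge further so that these valuations, together with $\nu(\pi_y(b))$ and $\nu(\tau_i(P(a,b)))$, converge as $a\to\infty$, uniformly in $b>a$. Infinite limits are allowed. By submultiplicativity, each limit for $\tau_i$ is $0$ or $\infty$. Call $y$ *faint* if $\nu(\pi_y(b))\to\infty$.

Take a shift limit with offsets tending to infinity, and put $\mathcal O=\{\nu\ge0\}$. Since rows are comparable within $\varepsilon^2$, paths through faint registers at inner boundaries contribute only a relative amount in $\mathfrak m$. After deleting the faint registers, all windows are $\asymp w$ for a matrix $w$ with finite valuations.

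A long path repeats a register, so $w_{xy}\asymp\sum_cw_{xc}w_{cy}$, summed over the classes. If there were only one class, some $\chi$ would be a unit, contrary to $\chi\le\varepsilon$. So there are distinct classes $c,c'$. Multiplying two blocks also shows that $P_{xc}P_{cy}\lesssim P_{xy}$ for each block $P$ and all $x,y$, including faint ones.

**Shortening the blocks.** The merged blocks may have unbounded length. For late blocks $P$, before taking the limit, the facts above give
$$\nu\Big(\frac{P_{xc}P_{cy}}{P_{xy}P_{cc}}\Big)\ge-o(1),\qquad \nu\Big(\frac{P_{cc'}P_{c'c}}{P_{cc}P_{c'c'}}\Big)\ge\gamma$$
for a fixed real $\gamma>0$. For a wire $u$, let $h(u)$ be the valuation of the fraction of $P_{cc}$ carried by paths through $u$. At every time, some wire has $h=0$. The wire carrying the largest part of $P_{c'c'}$ has $h\ge\gamma$.

Let $\ell$ be the bound of Lemma 4.2 for $q=2(k^2+1)$. A segment of length $\ell+1$ has boundedly many wires. Hence there is $\theta\in[\gamma',\gamma/3]$, with $\gamma'>0$ fixed, such that each of them has $h\le\theta$ or $h\ge3\theta$. By the computation in (3), paths that leave $\{h\le\theta\}$ and return within the segment have relative weight of valuation at least $\theta-o(1)$.

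Up to this error, $P$ is affine in multipliers on the edges entering that set. Carathéodory's theorem, with the sum of the multipliers held fixed, removes all but $k^2+1$ of them. Do the same for the leaving edges. Lemma 4.2 now shortens the segment.

Repeat until the block has length at most $\ell$. A finite sum of errors has valuation at least the minimum of their valuations, so the total relative error has valuation at least $\gamma'-o(1)$. In the shift limit, each block is therefore approximated by a bounded program with relative error in $\mathfrak m$.

**Lifting.** Apply Lemma 4.5 to these programs, restricted to the registers that are not faint. Use the induced $r\times r$ weights $w$, with diagonal set to $1$. For a small unit $g$, conclusion 2 gives a program $B'\equiv(I+gw)^{-1}B$.

Attach the preceding shortened block, with all its rows, to $A$. Attach the following one, with all its columns, to $B'$. Let $P$ be the true product of the enlarged window. Conclusion 3 gives condition 1 of Lemma 4.4 for some $\kappa\in\mathcal O$ independent of $g$. Take $g\le\kappa^{-C}$. Condition 2 holds because the relative error lies in $\mathfrak m$.

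The matrix $P$ is within relative error $\mathfrak m$ of a matrix of rank $r$. Hence $\nu(\tau_{r+1}(P))>0$, and so this valuation is infinite. The programs have finite length, so condition 3 holds with $\zeta$ a power of $\varepsilon$. Thus $P$ is free, and a free window transfers back to the original sequence. ∎

## G Proof for Lemma 4.7

The set $\mathfrak m=\{x:|x|\le\chi(W)\text{ for some window }W\}$ is closed under square roots of its positive elements. It is the maximal ideal of a convex subring $\mathcal O$. Fix a copy of the residue field inside $\mathcal O$, and denote reduction by a bar.

By Ramsey's theorem, merge blocks so that all reduced windows have the same support $w$. There are at least two classes. Otherwise, each reduced column would be positive or zero. Following such a window by one whose $\chi^2$ exceeds its entries in $\mathfrak m$ would make all rows comparable, so that $\chi$ would be a unit.

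Apply Lemma 4.5 over the residue field, taking that whole field as the convex subring. It gives an exact factorization $\overline P(a,s)=\bar A\bar B$ of rank $r$, in which we may take both factors row-stochastic. Choose the window to contain at least $p$ original blocks. On its subwindows $\tau_r$ is a unit, which proves conclusion 1.

By transfer, $(I+Y)\bar B$ has a program whenever $Y$ has entries in $\mathfrak m$ and is supported on $w$. Moreover, for every later boundary $t'$, the matrix $\bar B\,\overline P(s,t')\bar A$ is supported on $w$ and has positive diagonal.

**Choosing the scales.** Choose $1/\Theta\in\mathfrak m$ large enough that $g=\Theta^{-q}$ satisfies $g^{q'}\ge\chi(W_0)$ and $|P(a,s)-\bar A\bar B|\le g^2J$.

From now on, time counts individual steps. Delete wires that reach no output, and normalize the others so that each step $G_t$ is row-stochastic. Only one row of $G_t$ can have two nonzero entries, so $G_t$ has at most one nonzero entry in $\mathfrak m$.

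Put $\delta_0=1/\Theta$. For $i=1,\dots,r^2+1$, choose increasing block boundaries $t_i<t_i'$ and $\delta_i\in\mathfrak m$ with
$$\chi(P(s,t_i))\ge\delta_{i-1}^{1/2},\qquad \delta_{i-1}\le\delta_i^4,\qquad |G_t-\bar G_t|\le\delta_i^4J\quad(s<t\le t_i').$$
Let $u$ be the last $t_i'$, and let $\delta_*$ be the last $\delta_i$. Choose a boundary $T$ with $\chi(P(u,T))\ge\delta_*$. There is then a positive diagonal $S$ such that $Q(t)=P(t,T)S$ has entries in $[\delta_*,1]$ for $s\le t\le u$. Put $B(t)=\bar BP(s,t)$ and $B_T=\bar BQ(s)$.

**A linear claim.** Consider the first-order changes of $B_T$ of the form
$$Y_*B_T+\sum_{t=s}^{u}B(t)Y_tQ(t)+B_TY_T.\tag{4}$$
Each $Y$ has entries bounded by $\Theta$ in absolute value and nonnegative off-diagonal entries, except that $Y_*$ may have either sign on the support of $w$. We claim that $-JB_T$ has this form.

Suppose not, and separate it from the polytope (4) by a functional $X\mapsto\operatorname{tr}LX$. Define
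$$\Lambda_*=B_TL,\qquad \Lambda(t)=Q(t)LB(t),\qquad \Lambda_T=LB_T,$$
normalized by $\operatorname{tr}J\Lambda_*=1$. All their entries are at least $-\delta_0$. Their diagonal entries are at most $\delta_0$, as is $(\Lambda_*)_{yx}$ whenever $w_{xy}>0$.

Replace these matrices by their positive parts. Up to errors $O(\delta_0)$, they satisfy
$$\Lambda_*B(t)=B(t)\Lambda(t),\qquad \Lambda(t)P(t,t')=P(t,t')\Lambda(t'),\tag{5}$$
together with $\Lambda_*B_T=B_T\Lambda_T$ and $\Lambda(t)Q(t)=Q(t)\Lambda_T$. Since $\Lambda_*=O(1)$, the last two identities give $\Lambda(t)=O(\delta_*^{-2})$.

Choose $i$ such that no entry of $\Lambda_*$ lies in $(\delta_{i-1},\delta_i]$. Write $\delta=\delta_{i-1}$, $t'=t_i'$ and $R(t)=\overline P(t,t')\bar A$.

For $s\le t\le t_i$, the matrices $\overline P(t,t')$ and $R(t)\bar B\,\overline P(s,t')$ have the same support. Replacing $P$ by $\overline P$ in (5) costs $O(\delta_i^2)$. Up to errors of that size,
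$$\Lambda(t)R(t)=\overline P(t,t')\Lambda(t')\bar A\asymp R(t)\Lambda_*\bar B\,\overline P(s,t')\bar A\gtrsim R(t)\Lambda_*.$$
Each entry of $R(t)\Lambda_*$ is either $O(\delta)$ or $\gtrsim\delta_i$. Consequently,
$$R(t)\Lambda_*\lesssim\Lambda(t)R(t)+\delta J.\tag{6}$$

Let $R_x$ denote a row of $R$ and $B_x$ a column of $B$. Put
$$\sigma_x(t)=R_x(t)\Lambda_*B_x(t),\qquad \sigma(t)=\sum_x\sigma_x(t).$$
Because $\bar BR(s)$ is supported on $w$, we have $\sigma(s)=O(\delta)$.

At step $t$, choose $j$ so that all other columns of $G_t$ are entrywise comparable to those of $\bar G_t$. Since $R(t-1)=\bar G_tR(t)$, we get $\sum_{x\ne j}\sigma_x(t)\lesssim\sigma(t-1)$. For the remaining term, (6), the small diagonal of $\Lambda(t)$, and (5) give
$$\sigma_j(t)\lesssim\sum_{x\ne j}\Lambda_{jx}(t)R_x(t)B_j(t)+\delta\lesssim\sum_{x\ne j}\sigma_x(t)+\delta.$$
There are finitely many steps, so $\sigma(t_i)=O(\delta)$.

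On the other hand, the diagonal entries of $B(t_i)R(t_i)$ are units, and its rows are comparable within $\chi(P(s,t_i))\ge\delta^{1/2}$. The entries of $\Lambda_*$ sum to at least $1$, so $\sigma(t_i)\gtrsim\delta^{1/2}$. This contradicts $\delta\in\mathfrak m$ and proves the claim.

**Realizing the change.** Insert $I+gY$ at each place in (4). Use additions and scalings, together with the freedom in $\bar B$ for the signed entries of $Y_*$. We obtain a program
$$B=(I-gJ)B_T+O(g^2\Theta^2).$$
Its entries lie in $[1/(2\Theta),2]$, and
$$P(a,T)S-\bar A(I+gJ)B=O(g^2\Theta^2).$$
Since $q\ge10$, conclusion 2 follows with $A=\bar A$. ∎
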